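# Sharp Bounds on Adversarial Power for Every Finite Threat Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhuri and Courtade measure the protection given by Add-remove Heterogeneous Differential Privacy (AHDP) through *adversarial power*. This is the probability that an adversary identifies the user data, in the worst case over a set of candidate datasets called the threat model. They bound it for a few threat models. We treat every finite threat model over a finite domain.

Firstly, we show that a single number Λ, a capped partition function of the threat model, determines the maximum power up to constants. If Λ ≥ 2, the maximum power lies between 1/(2Λ) and 1/Λ. If Λ ≤ 2, the smallest failure probability lies between Λ/(4c) and 2Λ/(4+Λ²) + Λ/8. Here c = cosh²(ε̄/2), and ε̄ is the largest finite privacy demand.

Secondly, for every positive value of Λ we construct threat models that approach each of these bounds as the demands tend to zero. The resulting factors, 2 for power and 5/2 for failure, are therefore optimal.

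Thirdly, we show that errors on disjoint data add at most in quadrature. If k threat models have smallest failure probabilities β₁, …, β_k, then one AHDP mechanism reveals all k secrets except with probability (5c/2)(Σβᵢ²)^{1/2}. For binary secrets and finite demands at most 1, this is tight up to a constant whenever it is below 1.

**Keywords:** Differential Privacy, Personalized Privacy, Multiple Hypothesis Testing

## 1 Introduction

A privacy parameter is easiest to interpret through the attacks that it rules out. Chaudhuri and Courtade [6] propose a general way to do this for their AHDP framework. The adversary's side information is described by a set $\mathcal H$ of candidate datasets. Its power is the probability of naming the correct user data, in the worst case over $\mathcal H$. A user then wants to know the largest power that any AHDP mechanism allows.

The bounds in [6] concern an adversary who has seen part of the dataset. Their guarantees come from a packing argument, and their converses come from an exponential mechanism. For a general threat model, these two tools are far apart. Packing uses the full privacy demands, whereas the exponential mechanism must in general halve them to pay for its normalization. The resulting probabilities can differ by an arbitrarily large factor, and both can have the wrong order (Example 2).

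We ask how closely the geometry of an arbitrary threat model determines the power.

### 1.1 Our Contributions

Throughout, the domain and the threat model are finite. We write $c=\cosh^2(\bar\epsilon/2)$, where $\bar\epsilon$ is the largest finite demand. Thus $c<1.28$ when $\bar\epsilon\le1$, and $c\to1$ as $\bar\epsilon\to0$.

1. We define a capped partition function $\Lambda(\mathcal H)$. It determines the maximum power within a factor $2$ when $\Lambda\ge2$, and the smallest failure probability within a factor $5c/2$ when $\Lambda\le2$ (Proposition 1). Both sides of each bound use the same privacy demands.
2. We give an explicit mechanism that attains the lower bounds on power (Proposition 2).
3. We show that, in the limit of small demands, neither bound can be improved at any value of $\Lambda$ (Proposition 3). The main construction is a tree on which every mechanism asymptotically does no better than ours.
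4. We show that the smallest failure probability for several secrets on disjoint data is at most $5c/2$ times the $\ell_2$ norm of the individual ones. The union bound gives the $\ell_1$ norm. For $\bar\epsilon\le1$, we determine this probability up to universal constants (Proposition 4).

The last result changes how a guarantee for one secret should be read. A guarantee that any guess about one household errs with probability $\beta$ suggests that only about $1/\beta$ households can be exposed without a mistake. For demands at most 1, the correct order is $1/\beta^2$.

*Organization:* Section 2 gives the definitions and the shortcomings of the known bounds. Section 3 presents the characterization, the mechanism and the tight examples. Section 4 treats many secrets, and Section 5 concludes. Proofs not given in the text are in the appendices.

### 1.2 Related Work

The closest work is [6], from which we take AHDP and the definition of power. Packing arguments go back to Hardt and Talwar [11]. The exponential mechanism is due to McSherry and Talwar [14], and its version with distance scores is studied by Asi and Duchi [3]. The same factor of two in the privacy parameter appears in the extension theorem of Borgs et al. [5].

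Exact answers are known when the graph of datasets is highly regular [1, 2] or is a path [7]. Optimal mechanisms with two outputs are characterized by D'Oliveira et al. [8] and Torkamani et al. [16]. Our Lemma 2 is a convenient form of their bound along a path. For more outputs, Gu et al. [10] find the optimal extension of a prescribed homogeneous boundary condition.

For general metric spaces and an ultrametric loss, Boedihardjo et al. [4] characterize the optimal accuracy up to constant changes in the privacy parameter. Hillebrand et al. [12] find, up to a constant factor, the margin needed to announce an election winner privately under common voting rules. Such changes sit in the exponent of a failure probability, so these results do not determine that probability within a constant.

Our mechanism may abstain, an idea familiar from propose-test-release [9]. Kasiviswanathan et al. [13] make a failure symbol private by giving it probability at least $1/2$, and the first branch of our mechanism uses this device. The second branch is what allows the power to approach one. The square-root growth in Section 4 resembles Raz's counterexample to strong parallel repetition [15], although we use no result about games.

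## 2 Background and Problem Definition

### 2.1 Notation

Let $\mathcal W\subset\mathcal X\times[0,\infty]$ be a finite set of pairs of data and privacy demand. A dataset is a finite multiset $D\in\mathcal S(\mathcal W)$ with count function $h_D$. The multiset $\Pi_{\mathcal X}(D)$ is obtained by dropping the demands. With $\infty\cdot0=0$, put

$$d(D,D')=\sum_{(x,\epsilon)\in\mathcal W}\epsilon\,|h_D(x,\epsilon)-h_{D'}(x,\epsilon)|.$$

Let $\bar\epsilon$ be the largest finite demand in $\mathcal W$, or zero if there is none, and let $c=\cosh^2(\bar\epsilon/2)$.

For a nonnegative vector $u$, we write

$$S(u)=\sum_yu_y,\qquad m(u)=\max_yu_y,\qquad R(u)=S(u)-m(u).$$

The symbol $\simeq$ denotes equality up to universal constant factors.

### 2.2 Background on AHDP and Power

**Definition 1 (AHDP [6]).** A mechanism $M$ on $\mathcal S(\mathcal W)$ is $\mathcal W$-AHDP if, for all datasets $D,D'$ and all events $A$,

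$$\Pr\{M(D')\in A\}\ge e^{-d(D,D')}\Pr\{M(D)\in A\}.$$

When all demands equal $\epsilon$, this is $\epsilon$-DP in the add-remove model.

A *threat model* is a finite set $\mathcal H\subset\mathcal S(\mathcal W)$ of hypotheses. The *label* of a hypothesis $D$ is $\Pi_{\mathcal X}(D)$, and $\mathcal H^y$ is the set of hypotheses with label $y$. We assume that at least two labels occur.

**Definition 2 (Power [6]).** The power of an adversary against $M$ is

$$\mathcal P(M,\mathcal H)=\sup_\psi\min_{D\in\mathcal H}\Pr\{\psi(M(D))=\Pi_{\mathcal X}(D)\},$$

where $\psi$ ranges over randomized tests.

We study the *maximum power* $\mathcal P^*(\mathcal H)=\sup_M\mathcal P(M,\mathcal H)$ over all $\mathcal W$-AHDP mechanisms, and the *smallest failure probability* $\beta(\mathcal H)=1-\mathcal P^*(\mathcal H)$. By post-processing, it suffices to consider mechanisms that output a label. Privacy is required on all datasets, while success is measured only on $\mathcal H$.

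For any dataset $D$, define the vector $q(D)$, indexed by labels, by

$$q_y(D)=\max_{D'\in\mathcal H^y}e^{-d(D,D')}.$$

If a mechanism succeeds with probability at least $p$ on $\mathcal H$, then $\Pr\{M(D)=y\}\ge p\,q_y(D)$. Summing over $y$ gives the packing bound

$$\mathcal P^*(\mathcal H)\le\frac1{Z(\mathcal H)},\qquad Z(\mathcal H):=\sup_{D\in\mathcal S(\mathcal W)}S(q(D)).\tag{1}$$

### 2.3 Issues with the Existing Bounds

The converse proofs in [6] output a label with probability proportional to $e^{-\text{distance}}$. If the rule $\Pr\{M(D)=y\}\propto q_y(D)$ were always private, (1) would be an equality. However, its normalization depends on $D$.

**Example 1 (Normalization).** Let $\mathcal W=\{(x,\epsilon)\}$ with $0<\epsilon<\infty$, and let $\mathcal H$ consist of the datasets of sizes 0, 1 and 2. Put $r=e^{-\epsilon}$. The probabilities of reporting size 0 on inputs of sizes 0 and 1 have ratio

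$$e^\epsilon\,\frac{1+2r}{1+r+r^2}>e^\epsilon.$$

The usual repair is to use weights $\sqrt{q_y(D)}$. This leaves a large gap.

**Example 2 (Households).** Let $\mathcal W=\{1,\dots,k\}\times\{\epsilon\}$ with $0<\epsilon\le1$. The adversary knows that each value occurs either 0 or $L$ times, as when $k$ households each join a study or stay out. Put $w=e^{-L\epsilon}$. Then $Z=(1+w)^k$, and the repaired mechanism is correct with probability $(1+\sqrt w)^{-k}$.

When $k\sqrt w\le1$, these bounds place $\beta$ between the orders $kw$ and $k\sqrt w$. Section 4 shows that $\beta\simeq\sqrt{kw}$.

## 3 Characterizing the Maximum Power

### 3.1 The Capped Partition Function

The bound (1) is weak when one label carries most of the sum $S(q(D))$. We therefore limit the influence of any single label.

**Definition 3 (Capped partition function).** For a nonnegative vector $u$ with at least two coordinates, let

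$$N(u)=\begin{cases}S(u)&\text{if }m(u)\le R(u),\\[2pt] 2\sqrt{m(u)R(u)}&\text{otherwise.}\end{cases}$$

Define $\Lambda(\mathcal H)=\sup_{D\in\mathcal S(\mathcal W)}N(q(D))$.

The name comes from part (B) below. Without the cap $\pi_y\le1/2$, that maximum would equal $S(u)$.

**Lemma 1.** The function $N$ has the following properties.

(A) $N^2/4=\max_{a\ge m}a(S-a)$. Also, $N\le S$ and $SR\le N^2\le4SR$.

(B) $N(u)=\max_\pi\prod_{y:\pi_y>0}(u_y/\pi_y)^{\pi_y}$, where $\pi$ ranges over probability vectors with every $\pi_y\le1/2$.

(C) $N$ is homogeneous and nondecreasing in each coordinate. For $0<t<1$, it satisfies $N(u^{1-t}v^t)\le N(u)^{1-t}N(v)^t$, with powers and products taken coordinatewise.

The proof is in Appendix A. The entries of $q(D)$ are at most 1, so taking $a=1$ in (A) gives

$$2\sqrt{Z-1}\le\Lambda\le Z.\tag{2}$$

Moreover, $N(q)=S(q)$ whenever $S(q)\ge2$. Hence $\Lambda=Z$ whenever $\Lambda\ge2$.

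**Proposition 1 (Power in every finite threat model).** For every finite domain $\mathcal W$ and every finite threat model $\mathcal H$:

(A) $\dfrac1{2Z}\le\mathcal P^*\le\dfrac1Z$. In particular, $\dfrac1{2\Lambda}\le\mathcal P^*\le\dfrac1\Lambda$ if $\Lambda\ge2$.

(B) If $\Lambda\le2$, then

$$\frac{\Lambda}{4c}\ \le\ \beta\ \le\ \frac{2\Lambda}{4+\Lambda^2}+\frac\Lambda8\ \le\ \frac{5\Lambda}8.$$

The proof is in Appendix B and uses the mechanism of Section 3.2. In all cases, it follows that

$$\min\Big\{\frac12,\frac{\Lambda}{4c}\Big\}\le\beta\le\frac{5\Lambda}8.\tag{3}$$

We name the two curves that appear in Proposition 1:

$$f(z)=\begin{cases}1-\dfrac z4,&z\le2,\\[6pt]\dfrac1z,&z\ge2,\end{cases}\qquad\quad g(z)=\begin{cases}1-\dfrac{2z}{4+z^2}-\dfrac z8,&z\le2,\\[6pt]\dfrac1{2z},&z\ge2.\end{cases}$$

Both are continuous and strictly decreasing. The maximum power is always at least $g(\Lambda)$, and it is at most $f(\Lambda)+o(1)$ as $\bar\epsilon\to0$.

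**Example 3 (The threat models of [6]).** Suppose the adversary has seen $D_o$. In $\mathcal H_t$ it knows that at most $t$ records are missing, and in $\mathcal H_{=t}$ that exactly $t$ are missing. Let $\epsilon_x$ be the smallest demand paired with $x$. Assume that $|\mathcal X|\ge2$ and $0<\epsilon_x<\infty$ for all $x$.

Put $T=\prod_x\tanh(\epsilon_x/2)$, and let $G\in\mathbb Z^{\mathcal X}$ have law $\Pr\{G=i\}=Te^{-\sum_x\epsilon_x|i_x|}$. If $\Pi_{\mathcal X}(D)$ has count vector $v$, then $q_y(D)\le e^{-\sum_x\epsilon_x|v_x-y_x|}$. Therefore

$$S(q(D))\le\Pr\{v+G\text{ is a label}\}/T,$$

with equality when $D$ is $D_o$ plus records of the form $(x,\epsilon_x)$.

Spreading about $t/2$ such records evenly gives $Z(\mathcal H_t)\to1/T$. Adding $G$ to the counts is an AHDP mechanism with power at least $T$, so $\mathcal P^*(\mathcal H_t)\to T$. The lower bound stated in [6, Proposition 6] is thus the true limit.

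Now let $\pi_0=\Pr\{\sum_xG_x=0\}$. The sum has a positive characteristic function, so zero is its most likely value. Spreading exactly $t$ records evenly gives $Z(\mathcal H_{=t})\to\pi_0/T$. By Proposition 1(A), knowing the exact size asymptotically multiplies the maximum power by between $1/(2\pi_0)$ and $1/\pi_0$. This quantifies the concern about known sizes in [6, Remark 2].

### 3.2 A Mechanism that Uses the Full Demands

The mechanism divides the weights by a constant and gives the unused probability to a symbol $\bot$. When one label dominates, it moves probability from $\bot$ to that label.

> **Mechanism 1**
>
> **Input:** a dataset $D$ and a public constant $z>0$ with $z\ge\Lambda(\mathcal H)$.
>
> Set $u=2q(D)/z$, $S=S(u)$ and $R=R(u)$.
>
> **If $S\le2$:** output each label $y$ with probability $u_y/4$, and $\bot$ with probability $1-S/4$.
>
> **If $S>2$:** let $y^*$ maximize $u_y$. Output each $y\ne y^*$ with probability $u_y/4$, output $\bot$ with probability $1/S$, and output $y^*$ with probability $1-1/S-R/4$.

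**Proposition 2.** Mechanism 1 is $\mathcal W$-AHDP, and it is correct with probability at least $g(z)$ on every hypothesis.

*Proof.* Let $K=\{u:N(u)\le2\}$. The vector used by the mechanism lies in $K$. If $u\in K$ and $S>2$, then $N\ne S$, so $m>R$ and $mR\le1$. Hence

$$u\in K\text{ and }S>2\quad\Longrightarrow\quad m>1>R.\tag{4}$$

Thus $y^*$ is unique and the probabilities, which we denote by $\Phi_y(u)$ and $\Phi_\bot(u)$, are nonnegative. The formulas of the two branches agree at $S=2$.

*Privacy.* Let $\delta=d(D,D')$, and let $u,u'$ be the corresponding vectors. The cases $\delta=0$ and $\delta=\infty$ are immediate. Otherwise, the triangle inequality gives $e^{-\delta}u\le u'\le e^\delta u$.

Consider the path $u(s)=u^{1-s/\delta}(u')^{s/\delta}$ for $s\in[0,\delta]$. It stays in $K$ by Lemma 1(C), and $|\dot u_y|\le u_y$ along it. Since $S$ is convex in $s$, the path splits into at most three intervals, each using one branch. By (4), $y^*$ is constant on each interval where $S>2$. It suffices to show that $|\dot\Phi|\le\Phi$ for every output on each interval.

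This is clear for probabilities of the form $u_y/4$ or $1/S$. In the first branch,

$$|\dot\Phi_\bot|\le S/4\le1-S/4=\Phi_\bot.$$

In the second branch,

$$\dot\Phi_{y^*}=\frac{\dot m}{S^2}-\dot R\Big(\frac14-\frac1{S^2}\Big).$$

Using $|\dot m|\le m=S-R$ and $|\dot R|\le R$, we get

$$\Phi_{y^*}-|\dot\Phi_{y^*}|\ \ge\ 1-\frac R2-\frac{2(S-R)}{S^2}=\Big(1-\frac2S\Big)\Big(1-\frac R2\Big(1+\frac2S\Big)\Big).$$

Both factors are positive by (4).

*Power.* Let $D\in\mathcal H^y$. Then $u_y=2/z$ is a largest coordinate, and the two branches combine into

$$\Phi_y=\frac1{2z}-\frac{\max\{S-2,0\}^2}{4S}.$$

If $z\ge2$, then $m\le1$, so $S\le2$ by (4) and $\Phi_y=g(z)$. If $z<2$, then $mR\le N^2/4\le1$ gives $S\le2/z+z/2$. The displayed expression is nonincreasing in $S$, and it equals $g(z)$ at $S=2/z+z/2$. ∎

### 3.3 Tightness of the Bounds

One might hope to remove the factors 2 and 5/2 with a better mechanism. The next result rules this out, even for homogeneous DP.

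**Proposition 3 (Both curves are optimal).** Fix $z>0$. Each threat model below has a single demand $\epsilon$ shared by all records.

(A) There is a sequence of threat models with $\epsilon\to0$, $\Lambda\to z$ and $\mathcal P^*\to g(z)$.

(B) There is a sequence of threat models with $\epsilon\to0$, $\Lambda=z$ and $\mathcal P^*\to f(z)$.

(C) If $e^\epsilon\ge2$ is an integer, there are threat models with demand $\epsilon$, arbitrarily small $\Lambda>0$, and $\beta=\Lambda/(4c)$.

The proof is in Appendix C. We have $f(z)/g(z)=2$ for $z\ge2$, and $(1-g(z))/(1-f(z))\to5/2$ as $z\to0$. Part (C) shows that the factor $c$ is also needed.

Parts (B) and (C) use stars. Part (A) uses a deep tree and follows the probability that the output lies in the subtree below the input. In the upper levels, this probability would grow past 1 if it started noticeably above $1/2$. In the lower levels, each hypothesis competes with its own descendants. The upper levels force the factor 2, and the lower levels raise it to $5/2$.

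**Remark 1 (Other neighbor relations).** The proofs of Propositions 1 and 2 use only that $d$ is a shortest-path distance with edge lengths at most $\bar\epsilon$. They apply to arbitrary labels and to the swap model.

For instance, take any voting rule on a finite set of profiles, and $\epsilon>0$. For an integer $\tau\ge1$, let $\Lambda_\tau$ be the value of $\Lambda$ for the profiles whose outcome cannot be changed by fewer than $\tau$ voters, labeled by their outcome. Absent labels get weight zero. Raising $\tau$ by one increases no coordinate of $q(D)$, and multiplies all but at most one coordinate by $e^{-\epsilon}$ or less. Lemma 1(B) then gives $\Lambda_{\tau+1}\le e^{-\epsilon/2}\Lambda_\tau$.

Fix an error level $0<\eta<1/2$, and let $\tau_0$ be the least $\tau$ with $\Lambda_\tau\le4c\eta$. By (3) and Proposition 2, the least margin at which an $\epsilon$-DP mechanism can have error at most $\eta$ lies between

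$$\tau_0\qquad\text{and}\qquad\tau_0+\big\lceil(2/\epsilon)\log(5c/2)\big\rceil.$$

For $\epsilon\le1$, this determines the optimal decisive margin of [12] for every rule, up to an additive $O(1/\epsilon)$.

## 4 Power Against Many Secrets

Let $\mathcal H_1,\dots,\mathcal H_k$ now be arbitrary finite threat models over finite domains with disjoint data alphabets. Their product is

$$\mathcal H=\{D_1+\dots+D_k:D_i\in\mathcal H_i\},$$

over the union of the domains. The adversary must identify all $k$ labels. We write $\beta_i,\Lambda_i,Z_i$ for the parameters of $\mathcal H_i$, and compute $c$ for the union.

**Proposition 4 (Errors add in quadrature).**

(A) For arbitrary demands,

$$\beta(\mathcal H)\le\frac58\Big(\sum_i\Lambda_i^2\Big)^{1/2}\qquad\text{and}\qquad\beta(\mathcal H)\le\frac{5c}2\Big(\sum_i\beta_i^2\Big)^{1/2}.$$

(B) If $\bar\epsilon\le1$, then

$$\beta(\mathcal H)\simeq\min\Big\{1,\ \max_i\beta_i+\Big(\sum_i(Z_i-1)\Big)^{1/2}\Big\}.$$

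(C) If $\bar\epsilon\le1$ and each $\mathcal H_i$ has exactly two labels, then $\beta(\mathcal H)\simeq\min\{1,(\sum_i\beta_i^2)^{1/2}\}$.

The proof is in Appendix D.

**Example 4 (Households, continued).** In Example 2, each household has $\Lambda_i=2\sqrt w$, so $\beta\simeq\min\{1,\sqrt{kw}\}$. Take $\epsilon=1/2$, $L=28$ and $k=10^4$. Part (A) gives $\beta\le125e^{-7}<0.12$. An $\epsilon$-DP mechanism can therefore reveal the participation of all the households with probability above $0.88$.

Compare this with passing each household through its own independent $\epsilon$-DP mechanism. Under a uniform prior, Lemma 2 in Appendix B shows that each guess errs with probability at least $\min\{1/4,\sqrt{w/(4c)}\}>4.4\times10^{-4}$. The Bayes success probabilities multiply, so the power is below $e^{-4.4}<0.013$.

The joint mechanism relies on the adversary's side information. It is private on every dataset, but it may abstain often when a household is only partly present.

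## 5 Conclusion and Future Work

For any finite threat model, the capped partition function determines the maximum power within a factor 2 when $\Lambda\ge2$, and the smallest failure probability within a factor $5c/2$ otherwise. As the demands tend to zero, $f$ and $g$ are the best possible bounds in terms of $\Lambda$. One consequence is that protection accumulates over disjoint secrets more slowly than independent noise suggests.

We make no claim of computational efficiency, since $\Lambda$ is a supremum over all datasets. It would be useful to identify threat models for which it can be computed quickly. The exact lower curve for a fixed positive demand remains open, as does an analogue for approximate DP.

## References

[1] F. Aldà and H. U. Simon. On the optimality of the exponential mechanism. CSCML, 2017.

[2] M. S. Alvim, M. E. Andrés, K. Chatzikokolakis, and C. Palamidessi. On the relation between differential privacy and quantitative information flow. ICALP, 2011.

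[3] H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[4] M. Boedihardjo, T. Strohmer, and R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.

[5] C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[6] S. Chaudhuri and T. A. Courtade. Managing correlations in data and privacy demand. CCS, 2025. arXiv:2509.02856.

[7] G. Cormode, T. Kulkarni, and D. Srivastava. Constrained private mechanisms for count data. ICDE, 2018.

[8] R. G. L. D'Oliveira, M. Médard, and P. Sadeghi. Differential privacy for binary functions via randomized graph colorings. arXiv:2102.05172, 2021.

[9] C. Dwork and J. Lei. Differential privacy and robust statistics. STOC, 2009.

[10] Y. Gu, Z. Zhou, O. Günlü, R. G. L. D'Oliveira, P. Sadeghi, M. Médard, and R. F. Schaefer. Generalized rainbow differential privacy. arXiv:2309.05871, 2023.

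[11] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC, 2010.

[12] Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, and P. Vajanopath. Decisive margins in differentially private voting. arXiv:2608.18772, 2026.

[13] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? SIAM Journal on Computing, 2011.

[14] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[15] R. Raz. A counterexample to strong parallel repetition. FOCS, 2008.

[16] S. Torkamani, J. B. Ebrahimi, P. Sadeghi, R. G. L. D'Oliveira, and M. Médard. Heterogeneous differential privacy via graphs, arXiv:2203.15429, 2022; and Optimal binary differential privacy via graphs, arXiv:2310.20486, 2023.

## Appendix A: Proof of Lemma 1

(A) The maximum of $a(S-a)$ over $a\ge m$ is attained at $a=\max\{m,S/2\}$. This gives the formula for $N^2/4$ and the bound $N\le S$. If $m\le R$, then $R\le S\le2R$. Otherwise, $m\le S\le2m$. In either case, $SR\le N^2\le4SR$ follows.

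(B) By the weighted AM–GM inequality, the product is at most $S$ for every $\pi$. If $R=0$, both sides of the claim vanish, because an admissible $\pi$ puts mass on a zero coordinate. If $0<m\le R$, then $\pi=u/S$ is admissible and attains $S$.

Suppose that $u_1=m>R>0$. Applying AM–GM with $u_1$ replaced by $R$ bounds the product by

$$(m/R)^{\pi_1}\cdot2R\le2\sqrt{mR}.$$

Equality holds for $\pi_1=1/2$ and $\pi_y=u_y/(2R)$ for $y\ne1$.

(C) Each product in (B) has the three stated properties, and taking a maximum preserves them. ∎

## Appendix B: Proof of the Power Bounds

The following lemma improves on group privacy for an event whose probability crosses $1/2$.

**Lemma 2.** Let $M$ be $\mathcal W$-AHDP. If $\Pr\{M(D)\in A\}\ge1/2\ge\Pr\{M(D')\in A\}$, then

$$\Pr\{M(D)\notin A\}\,\Pr\{M(D')\in A\}\ge\frac{e^{-d(D,D')}}{4c}.$$

*Proof.* The claim is immediate if $D=D'$ or $d(D,D')=\infty$. Otherwise, move from $D$ to $D'$ by adding or removing the differing records one at a time. The demands of these steps sum to $d(D,D')$.

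At some step, with demand $\eta\le\bar\epsilon$, the probability of $A$ moves from $1-s$ to $t$, where $s,t\le1/2$. Privacy at this step gives

$$t\ge e^{-\eta}(1-s),\qquad s\ge e^{-\eta}(1-t).$$

These constraints are symmetric, so assume that $s\ge t$. Then $s\ge1/(1+e^\eta)$, and

$$st\ge e^{-\eta}s(1-s)\ge\frac1{(1+e^\eta)^2}=\frac{e^{-\eta}}{4\cosh^2(\eta/2)}.$$

Apply privacy to the complement of $A$ before this step, and to $A$ after it. This shows that the product in the lemma is at least $e^{-(d(D,D')-\eta)}st$. ∎

*Proof of Proposition 1.* (A) The upper bound is (1). For the lower bound, run Mechanism 1 with $z=Z\ge\Lambda$. Then $S\le2$ on every input, so the correct label has probability $1/(2Z)$.

(B) The upper bound on $\beta$ follows from Proposition 2 by letting $z\downarrow\Lambda$.

For the lower bound, let $M$ fail with probability at most $\theta$ on each hypothesis. If $\theta\ge1/2$, then $\theta\ge\Lambda/(4c)$ already. Assume that $\theta<1/2$. Fix any dataset $D$, and put $p_y=\Pr\{M(D)=y\}$ and $q=q(D)$. Lemma 2, applied to a nearest hypothesis with label $y$, gives

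$$q_y\le4c\theta p_y\qquad\text{whenever }p_y\le1/2.$$

If every $p_y\le1/2$, then $N(q)\le S(q)\le4c\theta$.

Otherwise, say $p_1>1/2$, and put $Q=\sum_{y\ne1}q_y$. Then

$$Q\le4c\theta(1-p_1)\le2c\theta.$$

If $q_1\le Q$, we get $N(q)\le2Q\le4c\theta$. If $q_1>Q$, apply privacy to the event that the output is not label 1. This gives $q_1(1-p_1)\le\theta$, so

$$N(q)=2\sqrt{q_1Q}\le4\sqrt c\,\theta\le4c\theta.$$

Taking the supremum over $D$ gives $\Lambda\le4c\theta$. ∎

## Appendix C: Proof of Tightness

### C.1 Trees as Datasets

Given a finite rooted tree, let $\mathcal X$ be its edge set and let $\mathcal W=\mathcal X\times\{\epsilon\}$. Identify each vertex with the dataset formed by the edges on its path to the root. Then $d$ is $\epsilon$ times the tree distance, and distinct vertices have distinct labels.

**Lemma 3.** If $\mathcal H$ is a set of vertices, then $\Lambda(\mathcal H)$ is the maximum of $N(q(v))$ over the vertices $v$ of the tree.

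*Proof.* Fix any dataset $D$. For each $h\in\mathcal H$, take the ball in the tree with center $h$ and integer radius $d(D,h)/\epsilon$. By the triangle inequality, every two of these balls share a vertex. Pairwise intersecting subtrees of a tree have a common vertex $v$, by the Helly property. Then $q(v)\ge q(D)$ coordinatewise, and Lemma 1(C) applies. ∎

### C.2 Proof of Proposition 3(A)

*Construction.* Let $\lambda=z^2/4$ if $z<2$, and $\lambda=0$ otherwise. Put

$$\rho=\frac\lambda{1+\lambda},\qquad\gamma=\frac z{1+\lambda}.$$

For integers $n$ and $b$, build a tree whose root has height $2n+1$. A node of height $j$ has

- $b$ children if $n+2\le j\le2n+1$,
- $\lfloor\gamma b\rfloor$ children if $j=n+1$,
- $\lfloor\rho b\rfloor$ children if $1\le j\le n$.

If $z\ge2$, the tree stops at height $n$. The hypotheses are the nodes of height at most $n$.

Replace each edge by a path of $b$ edges, and set $\epsilon=(\log b)/b$. We keep the word *node* for the original vertices. A node and its parent are then at distance $\log b$. Let $T_v$ be the set of hypotheses in the subtree rooted at $v$.

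Fix $\tau>0$, and choose $n$ so that $n\tau\ge1+\tau$ and $n\gamma^2\tau^2\ge1$. We show that, for all large $b$,

$$\Lambda\le z+\tau\qquad\text{and}\qquad\mathcal P^*\le g(z)+\tau.\tag{5}$$

This suffices. Indeed, $\mathcal P^*\ge g(\Lambda)$, and $g$ is continuous and strictly decreasing. So (5) forces $\Lambda\to z$ and $\mathcal P^*\to g(z)$ as $\tau\to0$.

*Bounding $\Lambda$.* For a node $v$, let $\sigma(v)=\sum_{h\in T_v}e^{-d(v,h)}$. At heights at most $n$, we have $\sigma(v)\le\sum_{i\ge0}\rho^i=1+\lambda$. At greater heights, we have $\sigma(v)\le\gamma(1+\lambda)=z$.

Put $C=\max\{1+\lambda,z\}$. Group the hypotheses outside $T_v$ by their lowest common ancestor with $v$. Their total weight in $q(v)$ is at most $\sum_{i\ge1}Cb^{-i}=C/(b-1)$. In particular, $S(q(v))\le2C$.

Now let $w$ be a vertex on the path between adjacent nodes $v$ and $v'$, with $v$ the nearer one. Hypotheses reached from $w$ through $v$ have no more weight at $w$ than at $v$. Those reached through $v'$ have total weight at most $2Cb^{-1/2}$. Hence $q(w)$ is dominated by the restriction of $q(v)$ to $T_v$, plus a vector of total weight at most

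$$\delta_b=C/(b-1)+2Cb^{-1/2}\to0.$$

If $v$ has height above $n$, then $N(q(w))\le z+\delta_b$. Otherwise, $q(w)$ is dominated by a vector with one entry equal to 1 and remaining total at most $\lambda+\delta_b$, which is below 1 for large $b$. In that case, $N(q(w))\le2\sqrt{\lambda+\delta_b}$. Since $2\sqrt\lambda\le z$, Lemma 3 gives the first half of (5).

*A recursion for any mechanism.* Suppose that, for infinitely many $b$, some mechanism $M$ succeeds with probability at least $p=g(z)+\tau$ on every hypothesis. For each height $j$, take the minimum of $\Pr\{M(v)\in T_v\}$ over the nodes of that height. Pass to a subsequence of $b$ along which all these minima converge, and call the limits $a_j\in[0,1]$.

Define

$$\xi(a)=\begin{cases}a,&0\le a\le1/2,\\[2pt]\dfrac1{4(1-a)},&1/2\le a\le1,\end{cases}$$

with $\xi(1)=\infty$. On $[0,1)$, its derivative is nondecreasing and at least 1. If $v'$ is a child of $v$, privacy and Lemma 2 give

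$$b\Pr\{M(v)\in T_{v'}\}\ \ge\ \min\Big\{\frac b2,\ \frac1c\,\xi\big(\Pr\{M(v')\in T_{v'}\}\big)\Big\}.$$

Sum over the children, and add $p$ for the output $v$ when $v$ is a hypothesis. Letting $b\to\infty$, so that $c\to1$, we obtain

$$a_j\ge p+\rho\,\xi(a_{j-1})\qquad(1\le j\le n,\text{ if }z<2),\tag{6}$$

$$a_{n+1}\ge\gamma\,\xi(a_n),\tag{7}$$

$$a_j\ge\xi(a_{j-1})\qquad(n+2\le j\le2n+1).\tag{8}$$

*The lower levels.* We claim that $a_{n+1}\ge1/2+\gamma\tau$. If $z\ge2$, this follows from (7), because $\xi(a_n)\ge a_n\ge p$ and $\gamma g(z)=1/2$.

Let $z<2$. Then $\gamma=2\sqrt\lambda/(1+\lambda)<1$. Put $a^*=1-\gamma/2$, so that $\xi(a^*)=1/(2\gamma)$. Since

$$\rho\,\xi'(a^*)=\frac{\rho}{\gamma^2}=\frac{1+\lambda}4<1,$$

the function $a-\rho\xi(a)$ is increasing on $[0,a^*]$. Its value at $a^*$ is

$$1-\frac{\sqrt\lambda}{1+\lambda}-\frac{\sqrt\lambda}4=g(z).$$

Thus $p+\rho\xi(a)\ge a+\tau$ for all $a\le a^*$, and (6) gives

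$$a_j\ge\min\{a_{j-1},a^*\}+\tau.$$

By the choice of $n$, we get $a_n\ge a^*+\tau$. Now (7) gives $a_{n+1}\ge\gamma(\xi(a^*)+\tau)=1/2+\gamma\tau$, as claimed.

*The upper levels.* For $a\ge1/2$,

$$\xi(a)-a=\frac{(a-1/2)^2}{1-a}\ge(a-1/2)^2.$$

Each of the $n$ steps in (8) therefore adds at least $\gamma^2\tau^2$. It follows that $a_{2n+1}\ge1/2+n\gamma^2\tau^2>1$, a contradiction. This proves the second half of (5). ∎

### C.3 Proof of Proposition 3(B) and (C)

Take a star, rooted at its center, with $k\ge2$ arms of $L$ edges each. The hypotheses are the leaves. Write $z=ke^{-L\epsilon}$.

At distance $s$ from the center, the vector $q$ has $m=ze^s/k$ and $R=z(k-1)e^{-s}/k$. While $m\le R$, their sum is nonincreasing in $s$, and it starts at $z$. After that, $N=2z\sqrt{k-1}/k\le z$. Lemma 3 gives $\Lambda=z$.

For any dataset, let $s_y$ be $\epsilon$ times the difference between the number of records from arm $y$ and the number of all other records. For $y\ne y'$, we have $s_y+s_{y'}\le0$. So at most one $s_y$ is positive. One addition or removal changes each $s_y$ by $\epsilon$, and cannot move the positive value from one arm to another.

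Let $\phi$ take values in $[0,1]$, with $\phi(0)=1/k$. If some $s_y>0$, output $y$ with probability $\phi(s_y)$ and split the rest equally among the other labels. Otherwise, output a uniform label. This mechanism is $\epsilon$-DP provided that $\phi$ and $1-\phi$ each change by a factor of at most $e^\epsilon$ per step. Its success probability is $\phi(L\epsilon)$.

(B) Given $z$, fix $k>\max\{z,2\}$ and put $\epsilon=\log(k/z)/L$. Take $\phi(s)=f(ke^{-s})$. Then $\phi'=\min\{\phi,1-\phi\}$, so the mechanism is private, and it succeeds with probability $f(z)$. As $L\to\infty$, we have $c\to1$, and Proposition 1 gives the matching bound.

(C) Take $k=1+e^\epsilon$ and $1-\phi(s)=(1-1/k)e^{-s}$. Since $\phi\ge1/k$, we have $1-\phi\le e^\epsilon\phi$. Therefore

$$\phi(s+\epsilon)-\phi(s)=(1-e^{-\epsilon})(1-\phi(s))\le(e^\epsilon-1)\phi(s),$$

and the mechanism is private. It fails with probability $(k-1)z/k^2=z/(4c)$. For large $L$, this matches Proposition 1(B), and $z\to0$. ∎

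## Appendix D: Proof of the Product Bounds

Every dataset splits as $D_1+\dots+D_k$, and $q(D)$ is the tensor product of the vectors $q(D_i)$. Write $S_i,m_i,R_i,N_i$ for the quantities of these factors. For $q(D)$, we then have $S=\prod_iS_i$ and $m=\prod_im_i$. In particular, $Z(\mathcal H)=\prod_iZ_i$.

*Proof of Proposition 4(A).* Put $\lambda_i=\Lambda_i^2/4$ and $s=\sum_i\lambda_i$. The first claim is $\beta\le\frac54\sqrt s$, so we may assume that $s<16/25<\log2$.

By Lemma 1(A),

$$aS_i\le a^2+\lambda_i\qquad\text{for all }a\ge m_i.$$

Taking $a=1$ gives $S\le\prod_i(1+\lambda_i)\le e^s<2$. Thus $a=\max\{m,S/2\}$ lies in $[m,1]$, and we can write $a=\prod_ia_i$ with $a_i\in[m_i,1]$. It follows that

$$\frac{N^2}4=aS-a^2\le\prod_i(a_i^2+\lambda_i)-\prod_ia_i^2\le\prod_i(1+\lambda_i)-1\le e^s-1.$$

The middle inequality follows by expanding the product and using $a_i\le1$.

Apply Proposition 2 with $z=2\sqrt{e^s-1}<2$, or with $z\downarrow0$ if $s=0$. Since $e^s-1\le se^s$ and $1\le e^{s/2}\le4$,

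$$\beta\le\sqrt{e^s-1}\,\Big(e^{-s}+\frac14\Big)\le\sqrt s\,\Big(e^{-s/2}+\frac{e^{s/2}}4\Big)\le\frac54\sqrt s.$$

The second claim is trivial if some $\beta_i\ge1/2$. Otherwise, (3) gives $\Lambda_i\le4c\beta_i$ for all $i$, and it follows from the first claim. ∎

*Proof of Proposition 4(B).* Put $\zeta_i=Z_i-1\ge0$, and recall that $c<1.28$.

For the lower bound, fixing the other components at hypotheses shows that $\beta\ge\beta_i$. Also, (2) gives

$$\Lambda^2/4\ge\prod_i(1+\zeta_i)-1\ge\sum_i\zeta_i.$$

Together with (3), these facts prove the lower bound.

For the upper bound, we may assume that $\sum_i\zeta_i\le1/2$ and that every $\Lambda_i\le1/2$. Otherwise the claimed expression is at least a positive constant, by (3). Telescoping gives $R\le\sum_iR_i\prod_{j\ne i}S_j$. By Lemma 1(A),

$$N^2\le4SR\le4\sum_iS_iR_i\prod_{j\ne i}S_j^2.\tag{9}$$

The product of any subset of the $S_j^2$ is at most $\prod_j(1+\zeta_j)^2\le e$.

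Consider first an index with $S_i>1/2$. Then $N_i<S_i$, so $m_i>R_i$. Let $h$ be a hypothesis of $\mathcal H_i$ nearest to $D_i$. In $q(h)$, its own label has weight 1. By the triangle inequality, the other labels have total weight at least $m_iR_i$. Hence $m_iR_i\le\zeta_i$, and $S_iR_i\le2\zeta_i$.

Now suppose that there are $\ell$ indices with $S_i\le1/2$. Each satisfies $S_iR_i\le\Lambda_i^2$. Their total contribution to the sum in (9) is at most

$$e\,\ell\,4^{1-\ell}\max_i\Lambda_i^2\le e\max_i\Lambda_i^2.$$

Therefore $\Lambda^2\le4e\,(\max_i\Lambda_i^2+2\sum_i\zeta_i)$. Using $\Lambda_i\le4c\beta_i$ and $\beta\le5\Lambda/8$ completes the proof. ∎

*Proof of Proposition 4(C).* Let $\Delta_i$ be the distance between the two label classes of $\mathcal H_i$. With two labels, $N(q)=2\sqrt{q_1q_2}$, so the triangle inequality gives $\Lambda_i\le2e^{-\Delta_i/2}$. Evaluating $q$ at one end of a closest pair gives $Z_i\ge1+e^{-\Delta_i}$. By (3),

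$$Z_i-1\ge\Lambda_i^2/4\ge(4\beta_i/5)^2.$$

The lower bound now follows from (B), and the upper bound from (A). ∎
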